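# Marginal quantile regression with many estimating equations: cube-root limits and efficiency thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quadratic inference function (QIF) exploits within-subject correlation by combining quantile estimating equations. Spline expansions and candidate covariates make the number $q$ of equations large relative to the number $n$ of subjects. We develop the limit theory for a fixed number of free parameters when $q\to\infty$ and $q=o(n/\log^4n)$, assuming Lipschitz error densities and boundedness, moment and non-degeneracy conditions on the design. The QIF estimator is efficient if and only if $q=o(n^{1/2})$. When $q\gg n^{1/2}$, it is not root-$n$ consistent about any deterministic centre. At the median with symmetric errors, its error is then of order $(q/n^2)^{1/3}$, with a Chernoff-type limit. Induced smoothing leaves this failure unchanged once $q\gg n^{1/2}\log^3n$. In the symmetric case with non-degenerate repeated measurements, the two-stage estimator has two further transitions, at $n^{4/5}$ and $n^{5/6}$, and after the second it reproduces its initial estimator. Finally, a cross-fitted estimator is efficient whenever $q=o(n)$, and no estimator is uniformly efficient when $q$ is proportional to $n$.

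**Keywords** Cube-root asymptotics · Longitudinal data · Many moment conditions · Quadratic inference function · Quantile regression

## 1 Introduction

Varying coefficient models (Hastie and Tibshirani 1993) allow the effect of a covariate to change during a longitudinal study. In the marginal quantile version,

$$y_{ij}=X_{ij}^T\alpha(t_{ij})+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i,\tag{1}$$

where $X_{ij}\in\mathbb R^p$ and $\epsilon_{ij}$ has $\tau$-th quantile zero given the covariates and visit times of subject $i$. The dependence among a subject's errors is unspecified.

Kim (2007) fitted such models by splines for independent data, and Wang et al. (2009) did so for longitudinal data under working independence. To use the correlation in linear models, Jung (1996) proposed weighted estimating equations, and Leng and Zhang (2014) combined several sets of equations through the quadratic inference function (QIF) of Qu et al. (2000). Zhao et al. (2020) carried QIF over to (1), with induced smoothing (Brown and Wang 2005) and a group SCAD penalty. They proved convergence rates and argued informally that QIF, as a generalized method of moments (GMM), cannot be less efficient than working independence. They left limit distributions and a diverging $p$ open.

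The GMM argument treats the number $q$ of equations as fixed. With $v$ basis matrices and $K$ spline functions per coefficient, however, $q=vpK$, and a penalty removes parameters without removing equations. The simulation of Zhao et al. (2020) with $n=250$ and $p=\lceil n^{1/2}\rceil$ has at least 192 equations. It is therefore important to know how many quantile equations can be combined, and what happens beyond that number.

For differentiable moment functions, Koenker and Machado (1999) and Donald et al. (2003) gave growth conditions for efficiency, and Newey and Smith (2004) computed biases of order $q/n$. Han and Phillips (2006) and Newey and Windmeijer (2009) derived limits with many weak moments. Chen and Pouzo (2009) gave sufficient conditions for efficiency with non-smooth residuals. The closest result to ours is that of Hong and Li (2025), who found that non-smooth GMM with finitely many *misspecified* equations converges at the cube-root rate of Kim and Pollard (1990).

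We show that *correctly specified* quantile equations also produce cube-root behaviour, beginning exactly at $q\asymp n^{1/2}$. We keep the number of free parameters fixed and study global minimizers under Conditions (C1)–(C5) below. The efficiency threshold holds at every quantile level and needs no symmetry. For the median with symmetric errors and non-degenerate repeated measurements, the errors have the following exact orders.

| Number of equations | QIF | Two-stage QIF |
|---|---|---|
| $q\ll n^{1/2}$ | $n^{-1/2}$, efficient | $n^{-1/2}$, efficient |
| $n^{1/2}\ll q\ll n^{4/5}$ | $(q/n^2)^{1/3}$ | $(q/n^2)^{1/3}$ |
| $n^{4/5}\ll q\ll n^{5/6}$ | $(q/n^2)^{1/3}$ | $n^2/q^3$ |
| $n^{5/6}\ll q\ll n/\log^4n$ | $(q/n^2)^{1/3}$ | same as the initial estimator |

Thus QIF can be worse than working independence by a power of $n$. The loss is avoidable: efficiency can be attained for all $q=o(n)$, and that range cannot be enlarged.

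Section 2 presents the estimators, their limits, the effect of induced smoothing and an efficient alternative. Section 3 treats variable selection and gives an explicit example. Section 4 concludes, and the Appendix contains the proofs.

## 2 Methodology

### 2.1 Estimation based on QIF

Suppose that a fixed number of the functions in (1) are nonzero and that they lie in a fixed spline space. The model restricted to these functions is

$$y_{ij}=U_{ij}^T\gamma_0+\epsilon_{ij},\qquad\gamma_0\in\Theta\subset\mathbb R^d .$$

Let $U_i$ have rows $U_{ij}^T$, and let $Z_i$ be an $m_i\times q$ matrix of instruments with rows $Z_{ij}^T$. With $\psi_\tau(u)=\tau-I(u<0)$ applied coordinatewise, put

$$S_i(\gamma)=Z_i^T\psi_\tau(y_i-U_i\gamma).$$

In Zhao et al. (2020), $Z_i=(M_{1i}\Gamma_i\tilde U_i,\dots,M_{vi}\Gamma_i\tilde U_i)$. Here the $M_{ki}$ are basis matrices, $\Gamma_i$ is a diagonal matrix of density weights, treated as known, and $\tilde U_i$ is the spline design of all $p$ covariates. We drop redundant columns and otherwise allow general instruments. Define

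$$Q_n(\gamma,\gamma')=\Big\{\sum_iS_i(\gamma)\Big\}^T\Big\{\sum_iS_i(\gamma')S_i(\gamma')^T\Big\}^{+}\Big\{\sum_iS_i(\gamma)\Big\},$$

where $+$ denotes the Moore–Penrose inverse.

The *QIF estimator* $\hat\gamma$ minimizes $Q_n(\gamma,\gamma)$ over $\Theta$. The *two-stage estimator* $\hat\gamma_2$ minimizes $Q_n(\gamma,\check\gamma)$, where $\check\gamma$ is any initial estimator with $\check\gamma-\gamma_0=O_p(n^{-1/2})$. In model (1), the working independence estimator is the usual choice. Any measurable point whose criterion value is within $1/n$ of the infimum may serve as a minimizer.

### 2.2 Theoretical properties

Let $\mathcal X_i$ collect $m_i$, $U_i$, $Z_i$ and any other covariates of subject $i$. Let $f_{ij}$ be the density of $\epsilon_{ij}$ given $\mathcal X_i$, and set

$$\Sigma=E\,S_i(\gamma_0)S_i(\gamma_0)^T,\qquad D=E\sum_jf_{ij}(0)Z_{ij}U_{ij}^T,\qquad J_n=D^T\Sigma^{-1}D .$$

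We call an estimator *efficient* if its root-$n$ limit is $N(0,J^{-1})$, where $J=\lim J_n$. This is the GMM bound for the given equations.

The limits depend on what happens when one residual changes sign. Let $g_{ij}^+$ and $g_{ij}^-$ be the values of $\Sigma^{-1/2}S_i(\gamma_0)$ when the $j$-th score is set to $\tau$ and to $\tau-1$. For a function $\phi(U,g^+,g^-)$, write

$$\mathbb M\phi=E\sum_jf_{ij}(0)\,E\{\phi(U_{ij},g^+_{ij},g^-_{ij})\mid\epsilon_{ij}=0,\mathcal X_i\}.$$

With $S_i=S_i(\gamma_0)$, define two seminorms and two vectors:

$$\omega_n(u)=\frac{\mathbb M\{|U^Tu|\,\|g^+-g^-\|^2\}}q,\qquad
\chi_n(u)=\frac{\mathbb M\{|U^Tu|\,\|g^+g^{+T}-g^-g^{-T}\|_F^2\}}{2q^2},$$

$$b_{1n}=\frac{E\{D^T\Sigma^{-1}S_i\,(S_i^T\Sigma^{-1}S_i)\}}q,\qquad
b_{2n}=\frac{\mathbb M\{U(\|g^-\|^2-\|g^+\|^2)\}}{2q}.$$

The distribution of the data may change with $n$, but $d$, $\tau$ and the positive constants $c,C$ do not.

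- **(C1)** The subjects are independent and identically distributed, $1\le m_i\le C$ and $\|U_{ij}\|\le C$. The set $\Theta$ has diameter at most $C$ and contains the ball of radius $c$ about $\gamma_0$.
- **(C2)** Given $\mathcal X_i$, for each $j$ and each Borel set $B$, the measure $P\{\epsilon_{ij}\in dy,\ (\epsilon_{il})_{l\ne j}\in B\mid\mathcal X_i\}$ has a density that is bounded by $C$ and $C$-Lipschitz. Each pair of errors has conditional density at most $C$, and $f_{ij}(0)\ge c$.
- **(C3)** $ES_i(\gamma_0)=0$, and $\|ES_i(\gamma)\|\ge c\|\gamma-\gamma_0\|$ on $\Theta$. Moreover, $\|Z_{ij}\|^2\le Cq$, $EZ_i^TZ_i\preceq CI$, $\Sigma\succeq cI$ and $J_n\to J$.
- **(C4)** $q\to\infty$ and $\zeta q\log^4n/n\to0$, where $\zeta=1+\sup_{\|e\|=1}E\|Z_ie\|^4$.
- **(C5)** $\omega_n,\chi_n,b_{1n},b_{2n}$ converge to $\omega,\chi,b_1,b_2$, and $\omega(u)>0$ for $u\ne0$.

Condition (C2) holds for non-degenerate multivariate normal and $t$ errors. In model (1), the identification inequality in (C3) follows from the other conditions when the working independence equations are included. It makes $J$ positive definite. Since only $ES_i(\gamma_0)=0$ is required, the theory also covers instrumental variable quantile regression (Chernozhukov and Hansen 2005).

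When the instruments have bounded fourth moments in every direction, (C4) allows any diverging $q=o(n/\log^4n)$. The sequences in (C5) are bounded, so their limits always exist along subsequences.

Let $W$ be a continuous centred Gaussian process on $\mathbb R^d$ with $W(0)=0$ and $E\{W(u)-W(u')\}^2=\omega(u-u')$. Let $\xi\sim N(0,J^{-1})$ be independent of $W$. Put

$$r_n=(q/n^2)^{1/3},\qquad T_a=\arg\min_u\{u^TJu+2W(u)+a\chi(u)\},\qquad T=T_0 .$$

For $d=1$, $T$ is a multiple of Chernoff's variable.

**Theorem 1** *Assume (C1)–(C5).*

*(a) If $q/\sqrt n\to a\in[0,\infty)$, then*
$$\sqrt n(\hat\gamma-\gamma_0)\Rightarrow\xi+a^{1/3}T-aJ^{-1}b_1 .$$

*(b) If $q/\sqrt n\to\infty$, then $(n/q)(\hat\gamma-\gamma_0)\to-J^{-1}b_1$ in probability. Moreover, for all deterministic sequences $\gamma_n$ and $\varepsilon_n\to0$,*
$$P(\|\hat\gamma-\gamma_n\|\le\varepsilon_nr_n)\to0 .$$

*(c) If $q/\sqrt n\to\infty$ and*

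$$\tau=1/2,\qquad\epsilon_i\overset d=-\epsilon_i\ \text{ given }\mathcal X_i,\tag{S}$$

*then $r_n^{-1}(\hat\gamma-\gamma_0)\Rightarrow T$.*

**Remark 1** Since $T$ is non-degenerate, QIF is efficient if and only if $q=o(\sqrt n)$. In (b), $\sqrt n\,r_n\to\infty$, so even subtracting the exact bias cannot restore the root-$n$ rate. The vectors $b_1$ and $b_2$ are counterparts of the bias terms of Newey and Smith (2004). Both vanish under (S).

**Remark 2** The rate has a simple explanation. Sampling noise gives the averaged equations a length of order $(q/n)^{1/2}$, and each sign change moves the criterion by a random amount of that order. A step $\delta$ changes about $n\|\delta\|$ signs and creates a fluctuation of size $(q\|\delta\|)^{1/2}$. This balances the curvature $n\|\delta\|^2$ at $\|\delta\|=r_n$.

**Theorem 2** *Assume (C1)–(C5).*

*(a) Theorem 1(a) and the first assertion of Theorem 1(b) hold for $\hat\gamma_2$, with $b_1+b_2$ in place of $b_1$.*

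*For the remaining parts, assume also (S) and that $\chi(u)>0$ for $u\neq0$.*

*(b) If $q/\sqrt n\to\infty$ and $q/n^{4/5}\to a\in[0,\infty)$, then $r_n^{-1}(\hat\gamma_2-\gamma_0)\Rightarrow T_{a^{5/3}}$.*

*(c) If $q/n^{4/5}\to\infty$ and $q/n^{5/6}\to0$, then*
$$\frac{q^3}{n^2}(\hat\gamma_2-\gamma_0)\Rightarrow\arg\min_u\{\chi(u)+2W(u)\}.$$

*(d) If $q/n^{5/6}\to\infty$, then $\hat\gamma_2-\check\gamma=o_p(n^{-1/2})$.*

**Remark 3** The estimated weight matrix overfits the signs at $\check\gamma$. Lemma 3 shows that, under (S), this adds a penalty $(q^2/n)\chi_n(\gamma-\check\gamma)$ to the criterion. The error therefore rises to $n^{-2/5}$ at $q\asymp n^{4/5}$ and then falls. At the median, $\chi=0$ when every $m_i=1$, so the last two transitions are caused by repeated measurements.

### 2.3 Induced smoothing

Induced smoothing replaces the score $\psi_\tau(u)$ of observation $(i,j)$ by $\Phi(u/\sigma_{ij})-1+\tau$. For a fixed spline space, the bandwidths of Zhao et al. (2020) are of order $n^{-1/2}$. Beyond the threshold, this is too narrow to affect the fluctuations that determine the minimizer.

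**Theorem 3** *Assume (C1)–(C5) and $q/(\sqrt n\log^3n)\to\infty$. Let the $\sigma_{ij}\in(0,Cn^{-1/2}]$ be functions of $\mathcal X_i$. Then Theorem 1(b) and (c), the bias assertion in Theorem 2(a), and Theorem 2(b) hold for the smoothed estimators under their stated hypotheses. So does Theorem 2(c), provided that $q^3\log n/n^{5/2}\to0$.*

### 2.4 An efficient estimator

The loss disappears if the equations are first reduced to $d$ combinations on a separate sample. The device is standard (Schick 1986; Angrist and Krueger 1995). We use it to locate the point at which efficiency becomes impossible.

Let $\kappa=q/n$ and divide the subjects into two halves, with averaged estimating functions $\bar S_1$ and $\bar S_2$. From the first half, compute a root-$n$ consistent $\check\gamma_1$ and the average $\hat\Sigma$ of $S_i(\check\gamma_1)S_i(\check\gamma_1)^T$. Let $\hat D$ have columns

$$\{\bar S_1(\check\gamma_1)-\bar S_1(\check\gamma_1+\kappa^{1/4}e_l)\}/\kappa^{1/4},\qquad l=1,\dots,d,$$

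where the $e_l$ are coordinate vectors. With $\hat A=(\hat\Sigma+\kappa^{1/8}I)^{-1}\hat D$, form

$$\check\gamma_1+(\hat A^T\hat D)^{+}\hat A^T\bar S_2(\check\gamma_1).\tag{2}$$

Exchange the halves and let $\bar\gamma$ be the average of the two results. Given the initial fits, only linear algebra is needed.

**Theorem 4** *Under (C1)–(C3), if $q=o(n)$, then $\sqrt n(\bar\gamma-\gamma_0)\Rightarrow N(0,J^{-1})$.*

**Theorem 5** *If $\liminf q/n>0$, no sequence of estimators is efficient along every sequence of distributions satisfying (C1)–(C3). This holds even for $d=1$ with the working independence equation included.*

## 3 Variable selection

The penalized QIF estimator minimizes the criterion over the spline coefficients of all $p$ functions, after adding $n\sum_lp_{\lambda_l}(\|\alpha_l\|_2)$. Here $p_\lambda$ is the SCAD penalty (Fan and Li 2001). Equations belonging to discarded covariates remain in the criterion.

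**Corollary 1** *Let the nonzero functions be fixed elements of a fixed spline space, and assume (C1)–(C5). Suppose that the tuning parameters of these functions tend to zero in probability. Consider a global minimizer of the penalized criterion that discards all zero functions with probability tending to one.*

*If $q/\sqrt n\to\infty$, its nonzero part is not root-$n$ consistent. If $q/\sqrt n\to a<\infty$ and its nonzero part is consistent, that part has the limit in Theorem 1(a).*

Thus, when $q\asymp p$, the oracle normal limit already fails at $p\asymp\sqrt n$, even with perfect selection.

**Example** Take $m_i=2$, $\tau=1/2$ and $y_{ij}=\gamma_0+\epsilon_{ij}$, with standard bivariate normal errors of correlation $\varrho\in(-1,1)$. Add $p$ irrelevant covariates whose values are independent random signs, and fit constant coefficients. The compound symmetry basis gives $q=2p+1$ distinct equations.

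Write $f=(2\pi)^{-1/2}$ and $s=(2/\pi)\arcsin\varrho$. The matrix $\Sigma$ is block diagonal, with one entry $(1+s)/2$ and $p$ blocks $\frac12\left(\begin{smallmatrix}1&s\\s&1\end{smallmatrix}\right)$. For $p\to\infty$ with $p=o(n/\log^4n)$, Conditions (C1)–(C5) and (S) hold, and

$$J=\frac{8f^2}{1+s},\qquad\omega(u)=\frac{4f|u|}{1-s^2},\qquad\chi(u)=\frac{2f(1+s^2)|u|}{(1-s^2)^2}.$$

Hence $T$ is $f^{-1}[(1+s)/\{4(1-s)\}]^{1/3}$ times Chernoff's variable, whose variance is about $0.2636$ (Groeneboom and Wellner 2001). Working independence is efficient in this example. For $\varrho=0.8$ and $p\sim\sqrt n$, the limit law of QIF has about three times its variance.

## 4 Concluding remarks

Quantile QIF stops being efficient at $q\asymp\sqrt n$, although the equations can be combined efficiently for all $q=o(n)$. The failure comes from the roughness of the criterion as well as from its bias.

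The results have three limitations. The number of free parameters is fixed, so a growing number of knots in the fitted functions is not covered. The limit laws concern global minimizers, and a Newton iteration may stop elsewhere. Finally, without symmetry and for $q\gg\sqrt n$, we obtain the leading bias and a lower bound on the spread, but not the law of the fluctuations about the bias.

## Appendix: Proofs

Constants may change from line to line. Vector and matrix orders refer to Euclidean and operator norms, and $\kappa=q/n$.

### A.1 Preliminaries

In A.1–A.3 we replace $Z_i$ by $Z_i\Sigma^{-1/2}$, so that $\Sigma=I$. This leaves the QIF criterion unchanged, and also the two-stage criterion when its weight matrix is invertible. Write

$$g_i(\delta)=S_i(\gamma_0+\delta)=Z_i^T\psi_i(\delta),\qquad Q(\delta,\delta')=Q_n(\gamma_0+\delta,\gamma_0+\delta').$$

We treat smoothed scores at the same time. Replace $\Phi$ by the distribution function of a standard normal variable clipped at $\pm\log n$. This changes each score by at most $e^{-(\log n)^2/2}$. It changes $\sum g_i$ and $\sum g_ig_i^T$ by $o(n^{-10})$, and it changes $Q$ by $o(1/n)$ wherever $\sum g_ig_i^T\succeq nI/2$. All bounds below absorb these changes.

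The scores now equal $\psi_\tau$ outside $[-\ell,\ell]$, where $\ell=Cn^{-1/2}\log n$. Without smoothing, set $\ell=0$. By (C2) and the symmetry of the kernel, smoothing changes $Eg_i(\delta)$ by $O(\ell^2)$. In both cases,

$$E\{\|\psi_i(\delta)-\psi_i(\delta')\|_1\mid\mathcal X_i\}\le C\|\delta-\delta'\|.\tag{3}$$

Put $\bar z(e)=\sum_j|e^TZ_{ij}|$. Then $E\bar z(e)^2\le C\|e\|^2$ and $E\bar z(e)^4\le C\zeta\|e\|^4$. Since $\zeta\le Cq$, (C4) gives $\zeta=o(\sqrt n)$.

Say that $\phi(\mathcal X,\psi,\psi')$ has *size* $\bar\phi(\mathcal X)$ if $\bar\phi$ bounds both $|\phi|$ and its Lipschitz constant in the scores, for scores in $[-1,1]$. Each coordinate of $\psi_i(\delta)$ is a monotone transform of an affine function of $\delta$, and so ranges over a VC-subgraph class. The functions $\phi_i=\phi(\mathcal X_i,\psi_i(\delta),\psi_i(\delta'))$ therefore have polynomial uniform covering numbers relative to $\bar\phi$, with constants free of $n$ and $q$. For $k$ independent subjects with any common law,

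$$E\sup_{\delta,\delta'}\Big|\sum_{i\le k}(\phi_i-E\phi_i)\Big|^2\le Ck\,E\bar\phi^2\tag{4}$$

(van der Vaart and Wellner 1996, Theorem 2.14.1). For symmetric kernels of the same kind in two subjects, the degenerate Hoeffding projections $\pi_2\phi$ satisfy

$$E\sup_{\delta,\delta'}\Big|\sum_{i\ne l}\pi_2\phi_{il}\Big|\le Ck\,(E\bar\phi^2)^{1/2}\tag{5}$$

(Nolan and Pollard 1987; de la Peña and Giné 1999, Chap. 5).

Let $B_i$ be i.i.d. positive semidefinite $q\times q$ matrices with $\|B_i\|\le Cq$ and $EB_i\preceq CI$. The matrix Chernoff and Bernstein inequalities (Tropp 2015) give, for $t\le1$,

$$E\Big\|\sum_{i\le k}B_i\Big\|\le C(k+q\log 2q),\qquad P\Big(\Big\|\frac1n\sum_{i\le n}(B_i-EB_i)\Big\|>t\Big)\le2qe^{-ct^2/\kappa}.\tag{6}$$

Finally, let $G$ be a sum of $n\ge q$ centred i.i.d. vectors in $\mathbb R^q$ with squared norm at most $Cq$ and covariance at most $CI$. Separating diagonal and off-diagonal terms gives, for deterministic $\|B\|\le C$,

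$$\operatorname{Var}(n^{-1}G^TBG)\le C(q^2/n+q)\le Cq.\tag{7}$$

**Lemma 1** *Let $\|\delta\|,\|\delta'\|,\ell\le\rho$, and let $|\phi|\le\bar\phi(\mathcal X)$ on the possible values of its arguments. If $\phi$ has one argument, then*

$$E\{\phi(g(\delta))-\phi(g(0))\}=\mathbb M[U^T\delta\{\phi(g^-)-\phi(g^+)\}]+O(\rho^2E\bar\phi).\tag{8}$$

*If $\phi$ is symmetric in two arguments and vanishes when they are equal, then*

$$E\phi(g(\delta),g(\delta'))=\mathbb M\{|U^T(\delta-\delta')|\,\phi(g^+,g^-)\}+O\{(\rho^2+\ell)E\bar\phi\}.\tag{9}$$

*Proof* Condition on $\mathcal X$. A score can vary only if its error lies in $[-C\rho,C\rho]$, and two errors lie there with probability $O(\rho^2)$. We may thus vary one error $y=\epsilon_j$ at a time, fixing the signs of the others. Replacing the corresponding density in (C2) by its value at zero costs $O(\rho^2\bar\phi)$.

If $\varphi$ is bounded and constant on each side of $[-\ell,\ell]$, then
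$$\int\{\varphi(y-t)-\varphi(y)\}\,dy=t\{\varphi(-\infty)-\varphi(\infty)\}.$$
This gives (8). For (9), outside a set of length $4\ell$, the integrand equals $\phi(g^+,g^-)$ between $U_j^T\delta$ and $U_j^T\delta'$ and is zero elsewhere. ∎

In particular, $E\{g(\delta)-g(0)\}=-D\delta+O(\rho^2)$.

### A.2 Local expansion of the criterion

Fix $M_0$ and let $\max(n^{-1/2},\ell)\le\rho\le M_0\sqrt\kappa$. Constants may depend on $M_0$ but not on $\rho$. Put

$$\eta=(\zeta\kappa)^{1/2}\log n+n^{-1/8},$$

so that $\eta\log n\to0$.

Call a subject *active* if $\min_j|\epsilon_{ij}|\le C_1\rho$, where $C_1-1$ bounds $\|U_{ij}\|$. For inactive subjects, $g_i(\delta)$ is constant on $\|\delta\|\le\rho$. Let $\mathcal A$ be the active set, $k=|\mathcal A|$, and $\varpi=P(i\in\mathcal A)\asymp\rho$.

Let $\mathcal F$ be generated by $\mathcal A$ and the inactive subjects. Given $\mathcal F$, the active subjects are i.i.d. Write $E_*$ for expectation given $\mathcal F$, and $E^\circ$ for expectation over a new subject with $\mathcal F$ held fixed. Since $P(i\in\mathcal A\mid\mathcal X_i)\le C\rho$, we have $E_*\le CE^\circ$ for nonnegative functions of an active subject's $\mathcal X_i$.

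Define

$$\bar g_i=g_i(0)I(i\notin\mathcal A),\quad G_0=\sum_i\bar g_i,\quad\Sigma_0=\sum_i\bar g_i\bar g_i^T,\quad\lambda=\Sigma_0^{-1}G_0,$$

$$\tilde G=G_0-EG_0,\qquad\xi_n=n^{-1/2}D^T\tilde G,\qquad\nu=E\{g_i(0)I(i\in\mathcal A)\}.$$

Then $\nu=O(\rho)$, $EG_0=-n\nu+O(n\rho^2)$ and $E\Sigma_0/n=I+O(\rho)$. Let $\mathcal E\in\mathcal F$ be the event

$$|k/(n\varpi)-1|\le\eta,\qquad\|\Sigma_0/n-I\|\le\eta,\qquad\|\tilde G\|^2\le2nq .$$

Chebyshev's inequality, (6) and (7) give $P(\mathcal E^c)\le C(n^{-1/4}+q^{-1})$ for large $n$. On $\mathcal E$,

$$\|\lambda\|\le C\sqrt\kappa,\qquad\lambda=\tilde G/n+O(\rho+\eta\sqrt\kappa).\tag{10}$$

Consequently $\bar x=\bar z(\lambda)$ satisfies

$$E^\circ\bar x^2\le C\kappa,\qquad E^\circ\bar x^4\le C\zeta\kappa^2,\qquad E^\circ(1+\bar x)^2\bar z(e)^2\le C\|e\|^2.\tag{11}$$

Write $\langle g,g'\rangle=g^T\Sigma_0^{-1}g'$ and

$$F(g,g')=2\lambda^Tg+\langle g,g\rangle-\frac{(\lambda^Tg'+\langle g,g'\rangle)^2}{1+\langle g',g'\rangle},$$

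$$L(\delta,\delta')=E^\circ\{F(g(\delta),g(\delta'))-F(g(0),g(0))\},$$

$$\mathbb W(\delta)=\sum_{i\in\mathcal A}\lambda^T\big[g_i(\delta)-g_i(0)-E_*\{g_i(\delta)-g_i(0)\}\big].$$

Suprema below run over $\|\delta\|,\|\delta'\|\le\rho$. Set $\iota=0$ if they are restricted to $\delta=\delta'$, and $\iota=1$ otherwise. The notation $R=O_1(r)$ means $E(I_{\mathcal E}\sup|R|)\le Cr$. By (4), $\mathbb W=O_1(\sqrt{q\rho})$, and clearly $\xi_n=O_1(1)$.

**Lemma 2** *We have*

$$\begin{aligned}Q(\delta,\delta')-Q(0,0)={}&n\delta^TJ_n\delta-2n\nu^TD\delta+2\mathbb W(\delta)+\frac k\varpi L(\delta,\delta')\\&+O_1\{\eta(n\rho^2+\sqrt{q\rho}+\iota n\kappa^2\rho)\}.\end{aligned}$$

*Proof* All sums run over active subjects. Abbreviate $g_i=g_i(\delta)$ and $g_i'=g_i(\delta')$. Put $G=G_0+\sum g_i$, $H_{il}=\langle g_i',g_l'\rangle$ and $s_i=\langle g_i',G\rangle$. Woodbury's formula gives
$$Q=\langle G,G\rangle-s^T(I+H)^{-1}s.$$
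Set

$$w_i=\frac{\lambda^Tg_i'+\langle g_i,g_i'\rangle}{1+H_{ii}},\qquad h_i=g_i-w_ig_i',\qquad t=s-(I+H)w .$$

Then $t_i=\langle g_i',\sum_{l\ne i}h_l\rangle$ and
$$s^T(I+H)^{-1}s=2w^Ts-w^T(I+H)w+t^T(I+H)^{-1}t.$$
Collecting terms gives the exact identity

$$Q=\langle G_0,G_0\rangle+\sum_iF(g_i,g_i')+\sum_{i\ne l}\langle h_i,h_l\rangle-t^T(I+H)^{-1}t.\tag{12}$$

On $\mathcal E$, the functions $\langle g_i,g_i'\rangle$, $w_i$ and $e^Th_i$ have sizes $C\kappa$, $C(\bar x+\kappa)$ and $C(1+\bar x)\bar z(e)$, respectively.

*The single sum.* Its increment from $(0,0)$ has conditional mean $(k/\varpi)L$, because the increment of $F$ vanishes for an inactive subject. The centred contribution of $2\lambda^Tg$ is $2\mathbb W$. The rest of $F$ has size $C(\kappa+\bar x^2)$. By (4) and (11), its centred sum is $O_1(\kappa\sqrt{k\zeta})=O_1(\eta\sqrt{q\rho})$.

*The double sum.* Let $\mu=\mu(\delta,\delta')=E_*h_i$. By (8) and (11), $\mu=\varpi^{-1}(\nu-D\delta)+O(\sqrt\kappa)$, and $\|\mu\|\le C$. The mean of the double sum is therefore

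$$k(k-1)\langle\mu,\mu\rangle=n\|\nu-D\delta\|^2+O(\eta n\rho^2).$$

Subtracting its value at $(0,0)$ gives the first two terms of the lemma.

By (11), the squared size of the kernel has expectation at most $Cq/n^2$. Hence (5) bounds the degenerate part by $O_1(\rho\sqrt q)=O_1(\sqrt\kappa\,n\rho^2)$.

The linear part is $2(k-1)\langle\sum_i(h_i-\mu),\mu\rangle$. To bound it, observe that

$$h(\delta,\delta')=h(\delta',\delta')+(g-g')-\frac{\langle g',g-g'\rangle}{1+\langle g',g'\rangle}\,g'.$$

By (8), the $E_*$-means of the first two terms are affine in $(\delta,\delta')$ up to $O(\rho)$. The last has mean $O(\iota\kappa)$. Thus $\mu$ is within $C(\rho+\iota\kappa)$ of an $\mathcal F$-measurable subspace of dimension at most $2d+1$.

Apply (4) along an orthonormal basis of the image of this subspace under $\Sigma_0^{-1}$, and along all $q$ coordinates for the remainder. The linear part is

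$$O_1\big[\rho\{\sqrt{n\rho}+\sqrt{nq\rho}\,(\rho+\iota\kappa)\}\big].$$

The three terms are at most $n^{-1/4}n\rho^2$, $\sqrt{\kappa\rho}\,n\rho^2$ and $\iota\sqrt\kappa(n\rho^2+n\kappa^2\rho)$.

*The last term.* It is nonnegative and at most

$$\|t\|^2\le C\sum_{i,j}\Big\langle Z_{ij},\sum_{l\ne i}(h_l-\mu)\Big\rangle^2+C\frac{k^2}{n^2}\Big\|\sum_iZ_i^TZ_i\Big\|.$$

Use (4) conditionally on subject $i$ for the first part, and (6) for the second. The result is $O_1\{q\rho^2+\rho^2(n\rho+q\log n)\}=O_1(\eta n\rho^2)$. ∎

**Lemma 3** *Write*

$$Q(\delta,\delta')-Q(0,0)=n\delta^TJ_n\delta-2\sqrt n\,\xi_n^T\delta+2\mathbb W(\delta)+R(\delta,\delta').$$

*In general,*

$$R=2q\{b_{1n}^T\delta+b_{2n}^T(\delta-\delta')\}+O_1\{\eta(n\rho^2+q\rho)\}.\tag{13}$$

*Under (S),*

$$R=n\kappa^2\chi_n(\delta-\delta')+O_1\{\eta(n\rho^2+\sqrt{q\rho})+\iota n\kappa^2(\eta\rho+\ell)\}.\tag{14}$$

*Proof of (13)* We have

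$$F=2\lambda^Tg+\langle g,g\rangle-(\lambda^Tg')^2+O\{\kappa(\bar x+\bar x^2+\kappa)\}.$$

The remainder contributes $O(\rho\kappa^{3/2})$ to $L$. Put $\dot\Sigma_u=\mathbb M\{U^Tu\,(g^-g^{-T}-g^+g^{+T})\}$. This matrix is linear in $u$, has norm at most $C\|u\|$ and has trace $2qb_{2n}^Tu$. By (8),

$$nL=-2n\lambda^TD\delta+2qb_{2n}^T\delta-n\lambda^T\dot\Sigma_{\delta'}\lambda+O\{\eta(n\rho^2+q\rho)\}.\tag{15}$$

For each coordinate vector $u$, (7), (10) and $\operatorname{Cov}(\bar g_i)=I+O(\rho)$ give

$$n\lambda^T\dot\Sigma_u\lambda=2qb_{2n}^Tu+O_1(\sqrt q+\eta q+n\rho\sqrt\kappa).\tag{16}$$

Next let $\Delta=\Sigma_0/n-I$, so that

$$n\lambda=G_0-\Delta G_0+\Delta^2(I+\Delta)^{-1}G_0.$$

Since $E\|D^T\Delta\|_F^2\le C\kappa$, the last term contributes $O_1(\eta q)$ after multiplication by $D^T$. Centring both factors of $D^T\Delta G_0$ costs $O_1(n\rho\sqrt\kappa)$. The centred product is

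$$n^{-1}\sum_{i,l}D^T(\bar g_i\bar g_i^T-E\bar g_i\bar g_i^T)(\bar g_l-E\bar g_l).$$

Its mean is $qb_{1n}+O(q\rho)$. Its diagonal and off-diagonal parts have variances $O(q^2/n)$ and $O(q)$. Therefore

$$nD^T\lambda=\sqrt n\,\xi_n-nD^T\nu-qb_{1n}+O_1(\sqrt q+\eta q+n\rho\sqrt\kappa).\tag{17}$$

Insert (16) and (17) in (15), using $\sqrt q\le n\rho\sqrt\kappa$. It follows that $nL=O_1(n\rho^2+q\rho)$, so $k/\varpi$ may be replaced by $n$ in Lemma 2. The terms in $\nu$ cancel. Since $\sqrt{q\rho}\le n\rho^2+q\rho$ and $n\kappa^2\le q$, (13) follows.

*Proof of (14)* Under (S), $\nu=0$ and $EG_0=0$. Condition on $\mathcal A$ and on the $\bar g_i$ up to sign. Their signs are independent and uniform, while $\Sigma_0$ is fixed. When $\|\Delta\|\le\eta$, each $e^TG_0$ is thus sub-Gaussian with variance proxy $2n\|e\|^2$, even if $e$ depends on $\Sigma_0$. In particular,

$$nD^T\lambda=\sqrt n\,\xi_n+O_1(\eta\sqrt n).$$

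So $2\lambda^Tg$ contributes $-2\sqrt n\,\xi_n^T\delta+O_1(\eta n\rho^2)$ to $nL$.

The other part of $F$ that is linear in $\lambda$ is $-2\lambda^Tg'\langle g,g'\rangle/(1+\langle g',g'\rangle)$. It contributes $e(\delta,\delta')^TG_0$ to $nL$, where $e$ depends on the data only through $\Sigma_0$ and $e(0,0)=0$. By (3), $e$ is $C\kappa$-Lipschitz. Dudley's entropy bound in $2d$ dimensions makes this contribution $O_1(\kappa\sqrt n\rho)$.

Put $\phi(g,g')=-\langle g,g'\rangle^2/(1+\langle g',g'\rangle)$ and

$$\Psi(g,g')=\phi(g,g')-\tfrac12\phi(g,g)-\tfrac12\phi(g',g').$$

What remains of $F$ is $\Psi$ plus even functions of $g$ alone or of $g'$ alone. Under (S), $\mathbb M$ is invariant under $(g^+,g^-)\mapsto(-g^-,-g^+)$. The linear term in (8) therefore vanishes for these even functions, and they contribute $O(\kappa n\rho^2)$.

Finally, $\Psi(g,g)=0$ and

$$\Psi(g,g')=\frac{\|gg^T-g'g'^T\|_F^2}{2n^2}+O(\eta\kappa^2)\,I(g\ne g').$$

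By (9), $\Psi$ contributes $n\kappa^2\{\chi_n(\delta-\delta')+\iota\,O(\eta\rho+\ell)\}$. Substitute these expressions in Lemma 2 and use $k/\varpi=n\{1+O(\eta)\}$. ∎

**Lemma 4** *Let $n^{-1/2}\le\rho_n=o(\sqrt\kappa)$ and $\ell=o(\rho_n)$. Take $\rho=M\rho_n$ with $M\ge1$ fixed. Then, with the uniform norm on $\|u\|\le M$,*

$$\big(\xi_n,\ (q\rho_n)^{-1/2}\mathbb W(\rho_nu)\big)\Rightarrow(J\xi,\ W(u)).$$

*Proof* The summands of $\xi_n$ are bounded by $C\sqrt\kappa$, and its covariance tends to $J$. Thus $\xi_n\Rightarrow N(0,J)$.

Put $B_u=\mathbb M\{|U^Tu|(g^+-g^-)(g^+-g^-)^T\}$, which has norm at most $C\|u\|$ and trace $q\omega_n(u)$. By (9), (10) and (7),

$$\frac k{q\rho_n}E_*[\lambda^T\{g(\rho_nu)-g(\rho_nu')\}]^2=\frac nq\lambda^TB_{u-u'}\lambda+o_p(1)\to\omega(u-u')$$

in probability. By (3), the left side is at most $C\|u-u'\|$ on $\mathcal E$. By (8), centring changes it by $O(\|D^T\lambda\|^2/\kappa+\rho^2)$. This is $o_p(1)$, since $D^T\lambda=n^{-1/2}\xi_n+o(\sqrt\kappa)$ and $q\to\infty$.

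The envelope satisfies Lyapunov's condition:

$$kE_*\bar x^4/(q\rho_n)^2\le C\zeta/(n\rho_n)\to0.$$

With the covering bound of A.1, these are the hypotheses of the functional central limit theorem for triangular arrays (van der Vaart and Wellner 1996, Theorem 2.11.1). Applying it conditionally, along almost surely convergent subsequences, shows that the law of the process given $\mathcal F$ converges in probability to that of $W$. Since $\xi_n$ is $\mathcal F$-measurable, the limits are independent. ∎

### A.3 Proofs of Theorems 1–3 and Corollary 1

Let $\hat\delta$ be the error of the estimator considered, and let $\check\delta=\check\gamma-\gamma_0$. For QIF, put $V(\delta)=Q(\delta,\delta)-Q(0,0)$ and $b=b_1$. For the two-stage estimator, put $V(\delta)=Q(\delta,\check\delta)-Q(0,\check\delta)$ and $b=b_1+b_2$. In both cases $V(\hat\delta)\le1/n$. The expansions are uniform in $\delta'$, so they apply at $\check\delta$.

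*Step 1: a preliminary bound.* Applying (4) to each coordinate gives
$$\sup_\delta\Big\|\sum_i\{g_i(\delta)-Eg_i(\delta)\}\Big\|=O_p(\sqrt{nq}).$$
By (6), $\sum g_ig_i^T\preceq C\sum Z_i^TZ_i$ has norm $O_p(n)$, uniformly in its argument. Taking $\rho=\sqrt\kappa$ in A.2 shows that, with probability tending to one, it is at least $nI/2$ at both $0$ and $\check\delta$.

The criterion is therefore $O_p(q)$ at $0$, and hence at $\hat\delta$. For QIF, $\sum g_i(\hat\delta)$ lies in the range of the matrix being inverted. In both cases it follows that $\|\sum g_i(\hat\delta)\|=O_p(\sqrt{nq})$, and (C3) gives $\hat\delta=O_p(\sqrt\kappa)$.

*Step 2: rates.* Choose $\rho_n$ and a divisor $s_n$ as follows. The last column is used in Step 3.

| Case | $\rho_n$ | $s_n$ | Leading part of $V(\rho_nu)/s_n$ |
|---|---|---|---|
| 1(a), 2(a) | $n^{-1/2}$ | $1$ | $u^TJu-2(J\xi-ab)^Tu+2\sqrt a\,W(u)$ |
| 1(b), 2(a) | $\kappa$ | $n\kappa^2$ | $u^TJu+2b^Tu$ |
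| 1(c) | $r_n$ | $nr_n^2$ | $u^TJu+2W(u)$ |
| 2(b) | $r_n$ | $nr_n^2$ | $u^TJu+2W(u)+a^{5/3}\chi(u)$ |
| 2(c) | $n^2/q^3$ | $n/q$ | $\chi(u)+2W(u)$ |
| 2(d) | $n^{-1/2}$ | $q^2/n^{3/2}$ | $\chi(u-\sqrt n\check\delta)-\chi(\sqrt n\check\delta)$ |

In every case, $n^{-1/2}\le\rho_n=o(\sqrt\kappa)$ eventually. The hypotheses of Theorem 3 ensure $\ell=o(\rho_n)$ in the cases it covers.

Work on the event $\|\hat\delta\|\le M_0\sqrt\kappa/2$, $\|\check\delta\|\le(M/n)^{1/2}$. Cover the possible values with $\|\hat\delta\|>M\rho_n$ by shells $\rho/2<\|\delta\|\le\rho$, where $\rho=2^lM\rho_n$. There are $O(\log q)$ shells.

In the first four cases, $n\delta^TJ_n\delta\ge cn\rho^2$ on a shell. Use (13) in the first two cases and (14) in the next two. All other terms of $V$ are $O_1\{n\rho^2(\eta+\rho_n/\rho)\}$. By Markov's inequality, the shell contains $\hat\delta$ with probability at most
$$P(\mathcal E^c)+C(\eta+\rho_n/\rho).$$

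In the last two cases, the seminorms $\chi_n$ converge uniformly on the unit sphere to a norm. For large $M$,

$$n\delta^TJ_n\delta+n\kappa^2\{\chi_n(\delta-\check\delta)-\chi_n(\check\delta)\}\ge c(n\rho^2+n\kappa^2\rho)$$

on a shell. By (14), its probability is at most
$$P(\mathcal E^c)+C\{\eta+n^{3/2}/q^2+(\rho_n/\rho)^{1/2}\},$$
and here $n^{3/2}/q^2\le n^{-1/10}$ eventually.

Summing over the shells gives $CM^{-1/2}+o(1)$ in all cases. Choosing first $M_0$ and then $M$ large proves $\hat\delta=O_p(\rho_n)$.

*Step 3: limits.* Apply Lemmas 3 and 4 with $\rho=M\rho_n$. In the first five cases, $V(\rho_nu)/s_n$ converges weakly on every ball to the process in the table.

Each of these processes is continuous. It tends to infinity with $\|u\|$, because self-similarity and the Borel–Cantelli lemma give $W(u)=o(\|u\|)$ almost surely. Its minimizer is almost surely unique: either it is a strictly convex quadratic, or it is a continuous Gaussian process with non-degenerate increments (Kim and Pollard 1990, Lemma 2.6). By Step 2 and the argmin theorem (van der Vaart and Wellner 1996, Theorem 3.2.2), $\hat\delta/\rho_n$ converges in law to this minimizer.

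In the first case with $a>0$, substitute $u=\xi-aJ^{-1}b+a^{1/3}u'$. The process $W$ is independent of $\xi$, has stationary increments and is self-similar with index $1/2$. Given $\xi$, the minimizing $u'$ therefore has the law of $T$. The case $a=0$ is immediate.

In the last case, (14) shows that $V(\rho_nu)/s_n$ equals the tabulated expression up to $o_p(1)$, uniformly on balls. Since $V(\hat\delta)\le V(\check\delta)+1/n$, we get $\chi\{\sqrt n(\hat\delta-\check\delta)\}=o_p(1)$. This proves Theorem 2(d).

*Step 4: the second assertion of Theorem 1(b).* Suppose that the probability stays bounded away from zero along a subsequence. As $\hat\delta=O_p(\kappa)$ and $r_n=o(\kappa)$, we must have $\gamma_n-\gamma_0=O(\kappa)$ along it.

Repeat the construction of A.2 with centre $\gamma_n$ and $\rho=r_n$. The shifted errors satisfy (C2). The mean and second moment matrix of $g_i(0)$, as well as $D$ and $\omega_n$, change by $O(\kappa)$. The bound on $P(\mathcal E^c)$ is unchanged, and (10) holds with an extra error $O(\kappa)=o(\sqrt\kappa)$. Lemmas 2 and 4 use no other property of the centre.

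By (8), $L(\delta,\delta)$ is linear in $\delta$ up to $O(\rho^2\sqrt\kappa)$. Hence, on $\|u\|\le1$,

$$V_n(u):=\frac{Q_n(\gamma_n+r_nu,\gamma_n+r_nu)-Q_n(\gamma_n,\gamma_n)}{nr_n^2}=\beta_n^Tu+Y_n(u),$$

where $\beta_n$ is a random vector and $Y_n(u)\Rightarrow u^TJu+2W(u)$.

On the event $\|\hat\gamma-\gamma_n\|\le\varepsilon_nr_n$, we have $\inf V_n\ge-\varepsilon_n\|\beta_n\|-o_p(1)$. Comparing with $u=-\beta_n/\|\beta_n\|$ shows that $\beta_n=O_p(1)$ on this event. Thus $\inf V_n\ge-o_p(1)$ there. On the other hand, for any fixed unit vector $e$,

$$\inf V_n\le\max_\pm\inf_{0\le t\le1}Y_n(\pm te).$$

The right side converges in law to an almost surely negative variable, since $W(te)$ is a non-degenerate two-sided Brownian motion. This is a contradiction. ∎

*Proof of Corollary 1* Suppose that the nonzero part is consistent. With probability tending to one, it lies in $\Theta$ and each of its SCAD penalties takes its maximal value. It then minimizes the unpenalized criterion over the true submodel, so it is a version of $\hat\gamma$. Apply Theorem 1. ∎

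### A.4 Proof of Theorem 4

We use the original coordinates and put $A=\Sigma^{-1}D$. By (4), $\sup_\gamma\|\bar S_1(\gamma)-ES_i(\gamma)\|=O_p(\sqrt\kappa)$. By (C2), $ES_i(\gamma_0+\delta)=-D\delta+O(\|\delta\|^2)$. Thus $\hat D-D=O_p(\kappa^{1/4})$.

For a deterministic bounded vector $e$, the squared sizes of the coordinates of $S_iS_i^Te$ have total expectation at most $Cq$. Hence (3) and (4) give $(\hat\Sigma-\Sigma)e=O_p(\sqrt\kappa)$. With $t=\kappa^{1/8}$,

$$\hat A-A=(\hat\Sigma+tI)^{-1}\{\hat D-D-(\hat\Sigma-\Sigma)A\}-t(\hat\Sigma+tI)^{-1}A.$$

The first term is $O_p(\kappa^{1/8})$. Writing $A=\hat\Sigma\Sigma^{-1}A-(\hat\Sigma-\Sigma)\Sigma^{-1}A$ bounds the second by $Ct+O_p(\sqrt\kappa)$. Therefore $\hat A-A=o_p(1)$, and both $\hat A^T\hat D$ and $\hat A^TD$ converge in probability to $J$.

Let $\check\delta=\check\gamma_1-\gamma_0$. Given the first half, the vector

$$\hat A^T\bar S_2(\check\gamma_1)-A^T\bar S_2(\gamma_0)+\hat A^TD\check\delta$$

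has mean $O_p(1/n)$. By (3), its variance is $O_p\{n^{-1}(\|\hat A-A\|^2+\|\check\delta\|)\}$. So (2) equals $\gamma_0+J^{-1}A^T\bar S_2(\gamma_0)+o_p(n^{-1/2})$.

Average the two versions. The vectors $A^TS_i(\gamma_0)$ have covariance $J_n$ and norm $O(\sqrt q)=o(\sqrt n)$, so Lindeberg's theorem completes the proof. ∎

### A.5 Proof of Theorem 5

We use an incidental parameter construction in the manner of Neyman and Scott (1948). Take $m_i=1$ and $U_{i1}=1$. Let $c_i$ be uniform on $\{1,\dots,q\}$ and $Z_{i1}=\sqrt q\,Oe_{c_i}$, where $O$ is orthogonal with first row $q^{-1/2}(1,\dots,1)$. The first equation is then that of working independence.

In cell $l$, give the error the density

$$\tau(1-\tau)a_l\exp\{-a_l\,y\,\psi_\tau(y)\},\qquad a_l\in\{1,2\}.$$

Then $J_n=\tau(1-\tau)q^{-1}\sum_la_l^2$. Fix $M$. Conditions (C1)–(C3) hold with $J=\frac52\tau(1-\tau)$ along every sequence with

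$$|\gamma_0|\le M/\sqrt n,\qquad\Big|q^{-1}\sum_la_l^2-\tfrac52\Big|\le q^{-1/4}.\tag{18}$$

Suppose that an estimator is efficient along all these sequences, and project it onto $[-M/\sqrt n,M/\sqrt n]$. Its squared error times $n$ is then at most $4M^2$, and no larger than before projection. The supremum of its scaled risk over (18) is consequently at most $1/J+o(1)$.

Now draw the $a_l$ independently and uniformly from $\{1,2\}$. Give $\gamma_0$ the squared-cosine prior on this interval, whose Fisher information is $\pi^2n/M^2$. Condition (18) holds with prior probability tending to one, so the scaled Bayes risk is at most $1/J+o(1)$.

If the $a_l$ were observed, the location score would be $\sum_ia_{c_i}\psi_\tau(\epsilon_{i1})$, with variance $nJ$. The score of the mixture is its conditional expectation given the data, at fixed $\gamma_0$.The $a_l$ are conditionally independent, so the information lost is a sum of nonnegative cell contributions. A cell with one observation contributes the positive constant $E\{\psi_\tau(\epsilon)^2\operatorname{Var}(a\mid\epsilon)\}$. The expected number of such cells is $n(1-1/q)^{n-1}\ge cn$. The mixture information is thus at most $n(J-c')$, with $c'>0$ independent of $M$.

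The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk below by the reciprocal of the sum of the two informations. The scaled Bayes risk is therefore at least $(J-c'+\pi^2/M^2)^{-1}$, which exceeds $1/J$ for large $M$. This is a contradiction. ∎

## References

- Angrist, J. D., Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics*, 13, 225–235.
- Brown, B., Wang, Y.-G. (2005). Standard errors and covariance matrices for smoothed rank estimators. *Biometrika*, 92, 149–158.
- Chen, X., Pouzo, D. (2009). Efficient estimation of semiparametric conditional moment models with possibly nonsmooth residuals. *Journal of Econometrics*, 152, 46–60.
- Chernozhukov, V., Hansen, C. (2005). An IV model of quantile treatment effects. *Econometrica*, 73, 245–261.
- de la Peña, V. H., Giné, E. (1999). *Decoupling: From dependence to independence*. New York: Springer.
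- Donald, S. G., Imbens, G. W., Newey, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. *Journal of Econometrics*, 117, 55–93.
- Fan, J., Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96, 1348–1360.
- Gill, R. D., Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.
- Groeneboom, P., Wellner, J. A. (2001). Computing Chernoff's distribution. *Journal of Computational and Graphical Statistics*, 10, 388–400.
- Han, C., Phillips, P. C. B. (2006). GMM with many moment conditions. *Econometrica*, 74, 147–192.
- Hastie, T., Tibshirani, R. (1993). Varying-coefficient models. *Journal of the Royal Statistical Society, Series B*, 55, 757–796.
- Hong, H., Li, J. (2025). Rate-adaptive bootstrap for possibly misspecified GMM. *Econometric Theory*, 41.
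- Jung, S.-H. (1996). Quasi-likelihood for median regression models. *Journal of the American Statistical Association*, 91, 251–257.
- Kim, J., Pollard, D. (1990). Cube root asymptotics. *The Annals of Statistics*, 18, 191–219.
- Kim, M.-O. (2007). Quantile regression with varying coefficients. *The Annals of Statistics*, 35, 92–108.
- Koenker, R., Machado, J. A. F. (1999). GMM inference when the number of moment conditions is large. *Journal of Econometrics*, 93, 327–344.
- Leng, C., Zhang, W. (2014). Smoothing combined estimating equations in quantile regression for longitudinal data. *Statistics and Computing*, 24, 123–136.
- Newey, W. K., Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica*, 72, 219–255.
- Newey, W. K., Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. *Econometrica*, 77, 687–719.
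- Neyman, J., Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1–32.
- Nolan, D., Pollard, D. (1987). U-processes: Rates of convergence. *The Annals of Statistics*, 15, 780–799.
- Qu, A., Lindsay, B. G., Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. *Biometrika*, 87, 823–836.
- Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *The Annals of Statistics*, 14, 1139–1151.
- Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 1–230.
- van der Vaart, A. W., Wellner, J. A. (1996). *Weak convergence and empirical processes*. New York: Springer.
- Wang, H. J., Zhu, Z., Zhou, J. (2009). Quantile regression in partially linear varying coefficient models. *The Annals of Statistics*, 37, 3841–3866.
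- Zhao, W., Zhang, W., Lian, H. (2020). Marginal quantile regression for varying coefficient models with longitudinal data. *Annals of the Institute of Statistical Mathematics*, 72, 213–234.
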